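\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\one}{\mathbf 1}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\ha}{{\hat\alpha}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Relative Error Bounds for the Heavy Tails of\\ Offline (Multi-Pass) Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For least squares with a constant step size, the stationary distribution of online SGD has a power-law tail with some index $\alpha$. Pavasovic, Durmus and \c{S}im\c{s}ekli compared this tail with that of offline SGD on $n$ data points, for isotropic Gaussian features and $\alpha>1$. At level $t$, their bound loses a factor $2^\alpha$ and an additive term of order $1/(t\sqrt n)$, so it detects the power law only for $t$ up to a power of $n$. We prove a relative bound that holds at all levels at once. With high probability, the offline tail equals the online tail times $(1+O(n^{-1/2}))\,t^{\alpha-\alpha_n}$, uniformly in $t\ge1$, where $\alpha_n=\alpha+O(n^{-1/2})$ is determined by the data. The rate $n^{-1/2}$ is optimal. It follows that the two tails are asymptotically equivalent up to level $T_n$ if and only if $\log T_n=o(\sqrt n)$, and that their ratio is asymptotically log-normal at the critical scale. The results cover every $\alpha>0$, every dimension and batch size, and features that need not be Gaussian or isotropic.
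\end{abstract}

\section{Introduction}

Let $(a,q)\in\R^d\times\R$ be a random feature--label pair, and consider minimizing $x\mapsto\frac12\E(a^\top x-q)^2$. Given independent copies $(a_i,q_i)$, stochastic gradient descent (SGD) with step size $\eta$ and batch size $b$ iterates
\begin{equation}\label{eq:sgd}
X_k=X_{k-1}-\frac\eta b\sum_{i\in\Omega_k}a_i(a_i^\top X_{k-1}-q_i),\qquad|\Omega_k|=b .
\end{equation}
In \emph{online} SGD the batches $\Omega_k$ are disjoint. In \emph{offline} SGD a data set $\mathcal D_n=(a_i,q_i)_{i\le n}$ is drawn once, and the $\Omega_k$ are independent uniform $b$-subsets of $\{1,\dots,n\}$. We write $\pi$ and $\pi^{(n)}$ for the two stationary distributions, and study their tails
\[
p(t)=\pi(\|x\|>t),\qquad p_n(t)=\pi^{(n)}(\|x\|>t).
\]
The function $p_n$ is random, since it depends on $\mathcal D_n$.

The papers \cite{GSZ,HM} observed that multiplicative noise gives online SGD heavy tails even when the data are light-tailed. For \eqref{eq:sgd} one has $p(t)\sim ct^{-\alpha}$, an instance of the Kesten--Goldie phenomenon \cite{Kesten,Goldie}. Pavasovic, Durmus and \c{S}im\c{s}ekli \cite{PDS} asked how much of this survives with finitely many data points. Their main theorem for least squares bounds $p_n(t)$ between constant multiples of $t^{-\alpha}$, up to an additive error of order $1/(t\sqrt n)$.

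Later, Damek and Mentemeier \cite{DM} pointed out that the theory of Guivarc'h and Le Page \cite{GLP} allows finitely supported data, so a fixed data set can produce an exact power law as $t\to\infty$. Heavy tails have also been studied for diffusion models of least-squares SGD \cite{JK,SP}. These results do not compare $p_n$ with $p$. In particular, the limit theorem for a fixed data set does not say how its constant, or the level at which it becomes accurate, depends on $n$. To our knowledge, the bound of \cite{PDS} is still the best available comparison.

\paragraph{Main question and contributions.} The error $1/(t\sqrt n)$ exceeds the tail itself once $t\gg n^{1/(2\alpha-2)}$. We ask how far the two tails really agree, and what happens beyond that point. Informally, we show that with high probability
\begin{equation}\label{eq:informal}
p_n(t)=\bigl(1+O(n^{-1/2})\bigr)\,t^{\alpha-\alpha_n}\,p(t)\qquad\text{simultaneously for all }t\ge1,
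\end{equation}
where $\alpha_n=\alpha+O(n^{-1/2})$ is the tail index of the offline chain. Up to a uniformly small relative error, the only effect of the finite sample is a shift of the index. We also show that the error in \eqref{eq:informal} has the optimal order, and that the two tails agree exactly on the range $t\le\exp(o(\sqrt n))$.

There are scalar precedents in statistics, on the empirical renewal function \cite{GP} and on the empirical adjustment coefficient of ruin theory \cite{PGE}. The latter is the analogue of $\alpha_n$. For matrix products, \cite{CLR} proves renewal estimates that are uniform over laws close in total variation to a law with zero Lyapunov exponent. Total variation perturbation is not available here, because the empirical law is singular with respect to the population law.

\section{Preliminaries and Technical Background}

\subsection{Notation and definitions}

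We use the Euclidean norm for vectors and the operator norm for matrices, and $\Sp$ is the unit sphere. A batch $\Omega$ defines
\[
M=I-\frac\eta b\sum_{i\in\Omega}a_ia_i^\top,\qquad B=\frac\eta b\sum_{i\in\Omega}q_ia_i ,
\]
so that \eqref{eq:sgd} reads $X_k=M_kX_{k-1}+B_k$. Online, the pairs $(M_k,B_k)$ are i.i.d.\ with a law $\mu$. Offline, given $\mathcal D_n$, they are i.i.d.\ with the law $\mu^{(n)}$ that gives equal weight to the $\binom nb$ batches. Put $\Pi_k=M_1\cdots M_k$ and, under $\mu$,
\[
\Lambda(s)=\lim_{k\to\infty}\bigl(\E\|\Pi_k\|^s\bigr)^{1/k},\qquad \alpha=\sup\{s>0:\Lambda(s)<1\},
\]
with $\sup\emptyset=0$. Define $\Lambda_n$ and $\alpha_n$ in the same way under $\mu^{(n)}$. If $\alpha_n>0$, then under $\mu^{(n)}$ the series $\sum_k\Pi_{k-1}B_k$ converges almost surely, and its law is the unique stationary distribution $\pi^{(n)}$. If $\alpha_n=0$, we set $p_n=0$ by convention.

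We write $\br x=1+\|x\|$ and $\br S=\inf_{x\in S}\br x$. The class $\mathcal S$ consists of the sets $\{G_1>0,\ G_2>0\}$, where $G_1,G_2$ are polynomials on $\R^d$ of degree at most two. It contains open half-spaces, balls, exteriors of balls and sublevel sets of the risk.

\subsection{Heavy tails in offline SGD}

The result that we improve is the following.

\begin{theorem}[{\cite[Theorem 3]{PDS}}]\label{thm:pds}
Let $a\sim\mathrm N(0,\sigma^2I)$, let $q$ have a continuous density and all moments, and suppose that $\E\log\|M\|<0$ and $\alpha>1$.\footnote{In \cite{PDS} the index is specified by $\E\|M\|^\alpha=1$. We take $\alpha$ to be the actual tail index, which for isotropic features solves $\E\|Me_1\|^\alpha=1$; see \cite{DM}.} Let $c=\lim_{t\to\infty}t^\alpha p(t)$, and let $\epsilon_n$ be the probability that the offline chain fails to be Wasserstein ergodic with a finite moment of order greater than one. For every $\eps>0$ there are $c_1,c_2,t_0$ such that, for $\zeta\in(0,1]$ and $t>t_0$, with probability at least $1-\epsilon_n-\zeta$,
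\[
\frac{c-\eps}{2^\alpha t^\alpha}-\frac{c_1}{t}\sqrt{\frac{\log(c_2/\zeta)}n}\ \le\ p_n(t)\ \le\ \frac{2^\alpha(c+\eps)}{t^\alpha}+\frac{2c_1}{t}\sqrt{\frac{\log(c_2/\zeta)}n}.
\]
\end{theorem}

The argument in \cite{PDS} assigns the rate $n^{-1/2}$ to a Wasserstein distance between the law of $a$ and its empirical measure. That distance is at least of order $n^{-1/d}$, so for $d\ge3$ a different argument is needed even to reach the stated rate. For a fixed data set, the following result is available.

\begin{theorem}[{\cite{GLP}; see \cite[Theorem 3.1]{DM}}]\label{thm:glp}
Let $d\ge2$ and fix $\mathcal D_n$ with $0<\alpha_n<\infty$. Suppose that the matrices $M$ are invertible and generate a strongly irreducible and proximal semigroup with no invariant proper convex cone, and that the maps $x\mapsto Mx+B$ have no common fixed point. Then $t^{\alpha_n}p_n(t)$ has a finite positive limit as $t\to\infty$.
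\end{theorem}

Our proofs use neither theorem.

\section{Main results}

\subsection{A relative bound at all levels}

\begin{assumption}\label{ass}
\begin{enumerate}[label=(\alph*),nosep]
\item The vector $a$ has a bounded density that is bounded away from zero on every compact set. All moments of $a$ and $q$ are finite.
\item There is no $x\in\R^d$ such that $q=a^\top x$ almost surely.
\item The Lyapunov exponent $\lambda=\lim_k k^{-1}\E\log\|\Pi_k\|$ of the online chain is negative.
\end{enumerate}
\end{assumption}

The hypotheses of Theorem~\ref{thm:pds} imply (a) and (c), and (b) only excludes the case where $\pi$ is a point mass. The labels may be discrete and may depend on the features in any way. Condition (c) allows $b<d$, where $\|M\|\ge1$ and the condition $\E\log\|M\|<0$ cannot hold. Assumption~\ref{ass} implies $0<\alpha<\infty$ (Lemma~\ref{lem:online}).

Constants below may depend on $d,\eta,b$, the law of $(a,q)$ and the parameter $K$, but not on $n$, $\zeta$, $t$ or the data. Put
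\[
\Delta=\sqrt{\frac{\log(2/\zeta)}n},\qquad E_n=\sup_{t\ge0}\left|\max(1,t)^{\alpha_n-\alpha}\,\frac{p_n(t)}{p(t)}-1\right|,
\]
with $E_n=\infty$ if $\alpha_n\in\{0,\infty\}$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $K\ge1$. There are $C,n_0,\delta>0$ such that, for all $n\ge n_0$ and $\zeta\in[n^{-K},1]$, the following holds with probability at least $1-\zeta$. Offline SGD has a unique stationary distribution, and
\begin{equation}\label{eq:main}
|\alpha_n-\alpha|\le C\Delta,\qquad E_n\le C\Delta .
\end{equation}
Moreover, with $c=\lim_{t\to\infty}t^\alpha p(t)\in(0,\infty)$, for all $t\ge1$,
\begin{equation}\label{eq:main2}
\left|\log\frac{p_n(t)}{p(t)}\right|\le C\Delta(1+\log t),\qquad \bigl|t^{\alpha_n}p_n(t)-c\bigr|\le C(\Delta+t^{-\delta}).
\end{equation}
\end{theorem}

The first bound in \eqref{eq:main2} gives $|p_n(t)-p(t)|\le C\Delta\,t^{-\alpha+C\Delta}(1+\log t)$, which is at most $C\Delta/t$ when $\alpha>1$ and $n$ is large. For $\zeta\ge n^{-K}$, this already yields Theorem~\ref{thm:pds} without the factors $2^{\pm\alpha}$ and without $\epsilon_n$. The second bound shows that the offline power law sets in at a level that does not grow with $n$.

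An intermediate step compares the stationary distributions on all of $\mathcal S$. It takes the place of the Wasserstein estimate in \cite{PDS}, and its rate is $n^{-1/2}$ in every dimension.

\begin{theorem}\label{thm:sets}
Let Assumption~\ref{ass} hold, $K\ge1$ and $0<s<\alpha$. There are $C_s$ and $n_0(s)$ such that, for $n\ge n_0(s)$ and $\zeta\in[n^{-K},1]$, with probability at least $1-\zeta$,
\[
|\pi^{(n)}(S)-\pi(S)|\le C_s\,\Delta\,\br S^{-s}\qquad\text{for all }S\in\mathcal S .
\]
\end{theorem}

To pass from Theorem~\ref{thm:sets} to Theorem~\ref{thm:main}, we start, as in Goldie's implicit renewal theory \cite{Goldie}, from the function $U(x)=\sum_k\PP(\|\Pi_kx\|>1)$ of the \emph{online} chain. Near the origin, $U$ is a homogeneous eigenfunction of degree $\alpha$ plus a smaller remainder. We replace this eigenfunction by its offline counterpart, of degree $\alpha_n$, and keep the remainder. The resulting function solves the offline renewal equation up to an error of size $\Delta$ that is summable over the scales of $\|x\|$. This is why the error in \eqref{eq:informal} does not grow with $t$, and no renewal theorem for the discrete law $\mu^{(n)}$ is needed.

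\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{ass} hold, and let $Z$ be a standard normal variable.
\begin{enumerate}[label=(\roman*),nosep]
\item There is $v>0$, given in \eqref{eq:v}, such that $\sqrt n(\alpha_n-\alpha)\to vZ$ in distribution.
\item Let $T_n\ge1$ be deterministic. Then $\sup_{0\le t\le T_n}|p_n(t)/p(t)-1|\to0$ in probability if and only if $\log T_n=o(\sqrt n)$. If $n^{-1/2}\log T_n\to\tau\in(0,\infty)$, then $p_n(T_n)/p(T_n)\to e^{\tau vZ}$ in distribution.
\item Suppose that $q-a^\top x^\star$ is a nondegenerate centered Gaussian independent of $a$, for some $x^\star$. Then $\limsup_n\PP(E_n\le\eps/\sqrt n)\le C\sqrt\eps$ for all $\eps\in(0,1)$.
\end{enumerate}
\end{theorem}

Thus neither rate in \eqref{eq:main} can be improved, and the factor $\log t$ in \eqref{eq:main2} is necessary.

\section{Example: Gaussian linear regression}

Let $a\sim\mathrm N(0,I)$, with labels as in Theorem~\ref{thm:sharp}(iii), and take $b=1$ and $\eta=2/(d+2)$. Rotation invariance gives $\Lambda(s)=\E\|Me_1\|^s$. Since $\Lambda(2)=1-2\eta+\eta^2(d+2)=1$ and $\|Me_1\|$ is not constant, Assumption~\ref{ass} holds with $\alpha=2$. In \eqref{eq:v} the measure $\nu$ is uniform and $\phi(M)$ is proportional to $\operatorname{tr}M^2$. The moments of the $\chi^2_d$ distribution give
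\[
v^2=\frac{32(d+6)}{d(d+2)^3}\,\Bigl(\E\bigl[\|Me_1\|^2\log\|Me_1\|\bigr]\Bigr)^{-2}.
\]
For $d\ge2$, Theorem~\ref{thm:pds} does not apply. For $d=1$, its lower bound is positive only for $t=O(\sqrt n)$. For every $d$, our results give $p_n(t)/p(t)\to1$ up to $t=\exp(o(\sqrt n))$.

\section{Conclusion}

For least squares, we determined the offline tail at every level, up to a relative error of the optimal order $n^{-1/2}$. The offline and online tails separate only when $\log t$ is of order $\sqrt n$, and the separation is explained by the Gaussian fluctuation of the tail index.

\paragraph{Limitations.} The parameters $d,\eta,b$ are fixed, and we do not track how the constants depend on them. The failure probability $\zeta$ may be any fixed negative power of $n$, but not smaller. The proof uses the affine form of the updates and the independence of the batches. It does not cover random reshuffling, or the non-quadratic losses that are also considered in \cite{PDS}.

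\begin{thebibliography}{99}\small
\bibitem{AG} R. Aoun and Y. Guivarc'h. Random matrix products when the top Lyapunov exponent is simple. \emph{J. Eur. Math. Soc.} 22, 2020.
\bibitem{AMN} K. B. Athreya, D. McDonald and P. Ney. Limit theorems for semi-Markov processes and renewal theory for Markov chains. \emph{Ann. Probab.} 6, 1978.
\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 1973.
\bibitem{CLR} C. Chalhoub, J. S. W. Lamb and M. Rasmussen. Critical exponents and near-critical limits for random matrix products. arXiv:2611.34333, 2026.
\bibitem{DM} E. Damek and S. Mentemeier. Analysing heavy-tail properties of stochastic gradient descent by means of stochastic recurrence equations. arXiv:2403.13868, 2024.
\bibitem{Fur} H. Furstenberg. Noncommuting random products. \emph{Trans. Amer. Math. Soc.} 108, 1963.
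\bibitem{Goldie} C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.} 1, 1991.
\bibitem{GP} R. Gr\"ubel and S. M. Pitts. Nonparametric estimation in renewal theory I: the empirical renewal function. \emph{Ann. Statist.} 21, 1993.
\bibitem{GLP} Y. Guivarc'h and \'E. Le Page. Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 52, 2016.
\bibitem{GSZ} M. G\"urb\"uzbalaban, U. \c{S}im\c{s}ekli and L. Zhu. The heavy-tail phenomenon in SGD. \emph{ICML}, 2021.
\bibitem{HM} L. Hodgkinson and M. W. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. \emph{ICML}, 2021.
\bibitem{H48} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 1948.
\bibitem{H63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
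\bibitem{JK} Z. Jiao and M. Keller-Ressel. Emergence of heavy tails in homogenized stochastic gradient descent. \emph{NeurIPS}, 2024.
\bibitem{Kesten} H. Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131, 1973.
\bibitem{PDS} K. L. Pavasovic, A. Durmus and U. \c{S}im\c{s}ekli. Approximate heavy tails in offline (multi-pass) stochastic gradient descent. \emph{NeurIPS}, 2023. arXiv:2310.18455.
\bibitem{PGE} S. M. Pitts, R. Gr\"ubel and P. Embrechts. Confidence bounds for the adjustment coefficient. \emph{Adv. Appl. Probab.} 28, 1996.
\bibitem{SP} A. Schertzer and L. Pillaud-Vivien. Stochastic differential equations models for least-squares stochastic gradient descent. arXiv:2407.02322, 2024.
\bibitem{Stone} C. Stone. On moment generating functions and renewal theory. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
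\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\bf Appendix\end{center}

\begin{itemize}[nosep]
\item Section~\ref{app:A} fixes notation and states the published results that we use.
\item Section~\ref{app:B} proves technical lemmas, first for the online chain and then for the offline chain.
\item Section~\ref{app:C} proves Theorems~\ref{thm:sets}, \ref{thm:main} and \ref{thm:sharp}, in that order.
\end{itemize}

\section{Additional Technical Background}\label{app:A}

\subsection{Conventions}

Assumption~\ref{ass} is in force. The constants $C>0$ and $\rho\in(0,1)$ may change from line to line. Offline objects carry a hat, so $\hat\mu=\mu^{(n)}$, $\hat\pi=\pi^{(n)}$, $\ha=\alpha_n$ and $\hat p=p_n$. Since $\zeta\ge n^{-K}$, we can make $\Delta$ as small as we wish by increasing $n_0$. Put
\[
W=1+\|M\|+\|B\|,\qquad P\psi(x)=\E\psi(Mx+B),\qquad L\psi(x)=\E\psi(Mx),\qquad D=P-L .
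\]
All moments of $W$ are finite. Let $\Psi_k(x)=M_kx+B_k$ and $\Phi_k=\Psi_1\circ\dots\circ\Psi_k$, and write $\Phi_k(x)=\Pi_kx+R_k$. Then $P^k\psi(x)=\E\psi(\Phi_k(x))$ and $L^k\psi(x)=\E\psi(\Pi_kx)$.

We denote dilations by $\psi_t(x)=\psi(x/t)$. They commute with $L$ and $\hat L$. A function $g$ is $s$-homogeneous if $g(rx)=r^sg(x)$ for $r\ge0$. We write $\|g\|_\Sp=\sup_\Sp|g|$ and
\[
e_{s,y}(x)=|x^\top y|^s,\qquad \chi(x)=\min\{1,(2-\|x\|)_+\}.
\]

\subsection{Existing results}

\begin{lemma}[{\cite[Theorems 2.6.7 and 2.6.9, Corollary 2.2.5 and Lemma 2.2.7]{VW}}]\label{lem:vw}
Let $Q$ be the empirical measure of points $z_1,\dots,z_m$, and let $\|\cdot\|_Q$ and $\mathcal N$ denote the norm and covering numbers in $L^2(Q)$. If $\mathcal H$ is the closed absolutely convex hull of a VC-subgraph class with envelope $F$, then
\[
\log\mathcal N(\eps\|F\|_Q,\mathcal H)\le C\eps^{-2+4\theta}\qquad(0<\eps\le1),
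\]
where $C$ and $\theta\in(0,1/2)$ depend only on a bound for the VC index. For any class $\mathcal F\ni0$, independent uniform signs $\epsilon_i$ and $r\ge1$,
\[
\Bigl\|\sup_{f\in\mathcal F}\Bigl|\frac1m\sum_i\epsilon_if(z_i)\Bigr|\Bigr\|_{L^r}\le C\sqrt{\frac rm}\int_0^{\sup_{\mathcal F}\|f\|_Q}\sqrt{1+\log\mathcal N(\eps,\mathcal F)}\,\dd\eps .
\]
\end{lemma}

\begin{lemma}[\cite{H48,H63}]\label{lem:hoeff}
The measure $\hat\mu$ is the average, over all orderings of the data, of the empirical measure of the first $\lfloor n/b\rfloor$ consecutive disjoint batches. If $\mu(\phi^2)<\infty$, then $\sqrt n(\hat\mu-\mu)\phi$ converges in law to $\mathrm N(0,b^2\Var\E[\phi\mid a_1,q_1])$.
\end{lemma}

\begin{lemma}[\cite{BG}]\label{lem:remez}
If $G$ is a polynomial of degree at most $k$ on $\R^N$, and $E$ is a subset of positive measure of a convex body $V$, then $\sup_V|G|\le(4N|V|/|E|)^k\sup_E|G|$.
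\end{lemma}

Apply Lemma~\ref{lem:remez} with $N=db$ to the centered ball of radius $R\ge1$. For a nonzero $G$ and $\eps\le1$, Assumption~\ref{ass}(a) and the choice $R^N=\eps^{-1/(2k)}$ give
\begin{equation}\label{eq:smallball}
\PP\Bigl(|G(a_1,\dots,a_b)|\le\eps\sup_{\|z\|\le1}|G(z)|\Bigr)\le CR^N\eps^{1/k}+CR^{-N}\le C\eps^{1/(2k)} .
\end{equation}

\section{Technical Lemmas}\label{app:B}

\subsection{The online chain}

\begin{lemma}\label{lem:step}
\begin{enumerate}[label=(\roman*),nosep]
\item For every $u\in\Sp$, the law of $Mu$ dominates $C^{-1}$ times Lebesgue measure on $\{\|y\|\le1/2\}$.
\item $M$ is almost surely invertible, and $\|M^{-1}\|$ has a finite moment of some positive order.
\item For every matrix $A$ with $\|A\|=1$, every $r>0$ and every $x$, the probability that exactly one of $\|A(Mx+B)\|$ and $\|AMx\|$ exceeds $r$ is at most $C\br x^{-1/16}$.
\end{enumerate}
\end{lemma}

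\begin{proof}
(i) With positive probability, $\frac\eta b\sum_{i=2}^b\|a_i\|^2\le1/4$. Condition on such $a_2,\dots,a_b$. Then $Mu=u'-\frac\eta b(a_1^\top u)a_1$ with $\|u'-u\|\le1/4$. The map $a\mapsto(a^\top u)a$ is a diffeomorphism of $\{a^\top u>0\}$, with Jacobian $2(a^\top u)^d$ and inverse $z\mapsto z/\sqrt{z^\top u}$. If $\|y\|\le1/2$, then $z=\frac b\eta(u'-y)$ satisfies $z^\top u\ge b/(4\eta)$ and $\|z\|\le2b/\eta$. Its preimage therefore lies in a fixed ball, on which the density of $a_1$ is bounded below and the Jacobian is bounded above.

(ii) Apply \eqref{eq:smallball} to $\det M$, and use $\|M^{-1}\|\le\|M\|^{d-1}/|\det M|$.

(iii) We may assume $\|x\|\ge1$. Put $u=x/\|x\|$ and $G=\|AMu\|^2-r^2/\|x\|^2$. On the event in question, $r$ lies between the two norms, so $|G|\le2W^2/\|x\|$. As a polynomial in $a_1,\dots,a_b$, $G$ has degree four. Its quartic part $(\eta/b)^2\|A\sum_ia_ia_i^\top u\|^2$ is nonzero for every $(A,u)$. By compactness, the supremum of $|G|$ on the unit ball is at least $C^{-1}$, whatever its constant term. By \eqref{eq:smallball}, the probability is at most $\PP(W^2>\|x\|^{1/2})+C\|x\|^{-1/16}$.
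\end{proof}

The next construction goes back to \cite{Kesten,GLP}. We repeat it to keep track of the constants.

\begin{lemma}\label{lem:eigen}
Let $s>0$, and let $M$ have any law on symmetric matrices such that $0<\E\|M\|^s<\infty$ and $\iota=\inf_{u,y\in\Sp}\E|y^\top Mu|^s/\E\|M\|^s>0$. There is a probability measure $\nu^{(s)}$ on $\Sp$ such that $\nu^{(s)}(Lg)=\Lambda(s)\nu^{(s)}(g)$ for all continuous $s$-homogeneous $g$. The function $h^{(s)}=\int e_{s,y}\,\nu^{(s)}(\dd y)$ satisfies $Lh^{(s)}=\Lambda(s)h^{(s)}$ and $\iota\le h^{(s)}\le1$ on $\Sp$. For $u\in\Sp$,
\begin{equation}\label{eq:growth}
\iota\Lambda(s)^k\le\E\|\Pi_ku\|^s\le\iota^{-1}\Lambda(s)^k .
\end{equation}
\end{lemma}

\begin{proof}
Identify continuous functions on $\Sp$ with their $s$-homogeneous extensions. The map $\nu\mapsto\nu L/\nu L(\|\cdot\|^s)$ is weakly continuous on the probability measures on $\Sp$, so it has a fixed point $\nu^{(s)}$ by the Schauder--Tychonoff theorem. Let $\varrho\le\E\|M\|^s$ be the corresponding eigenvalue. Symmetry of $M$ gives $Lh^{(s)}(x)=\nu^{(s)}(Le_{s,x})=\varrho h^{(s)}(x)$, and hence $h^{(s)}\ge\iota$ on $\Sp$. Iterating gives \eqref{eq:growth} with $\varrho$ in place of $\Lambda(s)$. Letting $u$ run over a basis shows that $\varrho=\Lambda(s)$.
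\end{proof}

By Lemma~\ref{lem:step}(i), this applies to $\mu$ for every $s>0$.

\begin{lemma}\label{lem:online}
We have $0<\alpha<\infty$, $\Lambda(\alpha)=1$ and $(\Lambda(s)-1)/(s-\alpha)\ge C^{-1}$ for $s\ge\alpha/2$, $s\neq\alpha$. For $0<s<\alpha$,
\begin{equation}\label{eq:moments}
\sum_k\E\|\Pi_k\|^s+\sup_k\E(1+\|\Pi_k\|+\|R_k\|)^s+\pi(\br\cdot^s)\le C_s .
\end{equation}
For $s>\alpha$, $\pi(\br\cdot^s)=\infty$. In particular, $\pi$ has unbounded support.
\end{lemma}

\begin{proof}
The function $\Lambda$ is finite and log-convex. Choose $k$ with $\E\log\|\Pi_k\|<0$. Then $\Lambda(s)^k\le\E\|\Pi_k\|^s<1$ for small $s>0$. Since $u^\top Mu\le1-\eta(a_1^\top u)^2/b$, we have $\inf_{u\in\Sp}\PP(\|Mu\|\ge2)>0$, and so $\Lambda(s)\ge\inf_u\E\|Mu\|^s\to\infty$. The claims on $\Lambda$ follow by convexity, which also gives $\Lambda<1$ on $(0,\alpha)$.

For $s<\alpha$, the moments $\E\|\Pi_k\|^s$ decay geometrically. As $R_k=\sum_{j\le k}\Pi_{j-1}B_j$, Minkowski's inequality, or subadditivity if $s<1$, gives \eqref{eq:moments}.

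If $\pi=\delta_x$, then the i.i.d.\ sum $\sum_{i\le b}a_i(q_i-a_i^\top x)$ vanishes almost surely, contradicting Assumption~\ref{ass}(b). Let $X',X''\sim\pi$ be independent of each other and of $\Phi_k$. For $s>\alpha$, \eqref{eq:growth} shows that $\E\|\Phi_k(X')-\Phi_k(X'')\|^s\to\infty$. Both terms have law $\pi$, so $\pi$ has no moment of order $s$.
\end{proof}

From now on $\nu=\nu^{(\alpha)}$ and $h=h^{(\alpha)}$. For $u\in\Sp$, write $M_k\cdots M_1u=e^{\xi_k}u_k$ with $u_k\in\Sp$. Let $\E^*_u$ denote expectation under the measure with density $h(M_k\cdots M_1u)/h(u)$ on the first $k$ steps. Then $(u_k,\xi_k)$ is a Markov random walk, and $h\nu/\nu(h)$ is invariant for $(u_k)$. By Lemma~\ref{lem:step}(i), the law of $(u_1,\xi_1)$ dominates a fixed multiple of the uniform law on $\Sp\times[-2,-1]$. Doeblin's theorem therefore gives, for continuous $\alpha$-homogeneous $g$,
\begin{equation}\label{eq:doeblin}
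\|L^jg\|_\Sp\le C\rho^j\|g\|_\Sp\qquad\text{if }\nu(g)=0 .
\end{equation}
We also have
\begin{equation}\label{eq:drift}
\E_u^*e^{\alpha|\xi_1|/2}\le C,\qquad \E^*_ue^{-\alpha\xi_k/2}\le C\,\E\|\Pi_k\|^{\alpha/2}\le C\rho^k .
\end{equation}
By Jensen's inequality the stationary drift is positive, that is,
\[
\mathfrak m:=\int\E\bigl[h(Mu)\log\|Mu\|\bigr]\,\nu(\dd u)>0 .
\]
The next lemma combines regeneration \cite{AMN} with Stone's contour argument \cite{Stone}.

\begin{lemma}\label{lem:renewal}
Let $U(x)=\sum_{k\ge0}\PP(\|\Pi_kx\|>1)$. There are $\kappa>0$ and $\delta_0\in(0,\alpha)$ such that $|U(x)-\kappa h(x)|\le C\|x\|^{\alpha+\delta_0}$ for all $x$.
\end{lemma}

\begin{proof}
For $x=e^{-r}u$ with $u\in\Sp$, the change of measure gives
\[
\frac{U(x)}{h(x)}=\E_u^*\sum_{k\ge0}F(u_k,\xi_k-r),\qquad F(u,y)=\frac{e^{-\alpha y}\one\{y>0\}}{h(u)} .
\]
By the minorization, we can generate the walk using i.i.d.\ coins with a small success probability. On a success, the new direction is uniform, and the increment of $\xi$ is independent of it and has a fixed smooth density supported in $[-2,-1]$. Otherwise we use the residual kernel.

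Cut the path just before each success. This gives an initial block, numbered $0$, and i.i.d.\ blocks $1,2,\dots$ independent of it. Let $Y_j$ be the sum of the increments in block $j$, and let $T_j$ be the sum of $1+|\text{increment}|$ over that block. Block lengths are geometric, so \eqref{eq:drift} gives $\E^*_ue^{2\delta_1T_j}\le C$ for some $\delta_1\in(0,\alpha)$. By \eqref{eq:drift} and Borel--Cantelli, $\liminf\xi_k/k>0$ almost surely. Hence $\E^*Y_1>0$.

The function $\varphi(z)=\E^*e^{-zY_1}$ is analytic and $O(|z|^{-2})$ on $|\Re z|\le\delta_1$, because $Y_1$ has an independent summand with a smooth density. The only zero of $1-\varphi$ on the imaginary axis is a simple zero at $0$. Choose $\delta_0\in(0,\delta_1)$ so that there is no other zero with $|\Re z|\le\delta_0$. Then $\varphi(\delta_0)<1$, and the sum over $j\ge1$ of the laws of $Y_1+\dots+Y_j$ has density
\[
\mathfrak u(y)=\frac1{2\pi\mathrm i}\int_{\Re z=\delta_0}\frac{e^{zy}\varphi(z)}{1-\varphi(z)}\,\dd z=\frac1{\E^*Y_1}+O(e^{-\delta_0y}),\qquad y\in\R .
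\]
The second equality follows by moving the contour to $\Re z=-\delta_0$.

Put $\bar F(y)=\E^*\sum_{k\in\text{block }1}F(u_k,\xi_k-Y_0+y)$. Since $F(u,y)\le Ce^{-\delta_1|y|}$, we have $\bar F(y)\le Ce^{-\delta_1|y|}$. With $\kappa=\int\bar F/\E^*Y_1>0$, it follows that
\[
\Theta(r):=\bar F(-r)+\int\bar F(y-r)\mathfrak u(y)\,\dd y=\kappa+O(e^{-\delta_0r}),\qquad r\in\R .
\]
Time $0$ and block $0$ contribute $O(e^{-\delta_1|r|})$ to $U(x)/h(x)$. The other blocks contribute $\E_u^*\Theta(r-Y_0)=\kappa+O(e^{-\delta_0r})$.
\end{proof}

We have not assumed that $Mx+B$ has a density, so convergence on indicator functions needs a separate argument. We use Furstenberg's maximal mass argument \cite{Fur}, followed by a contraction estimate of the kind used for the regularity of stationary measures (see, e.g., \cite{AG}).

\begin{lemma}\label{lem:mix}
For all $S\in\mathcal S$, $x\in\R^d$ and $k\ge0$, we have $|P^k\one_S(x)-\pi(S)|\le C\rho^k\br x^{\alpha/2}$.
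\end{lemma}

\begin{proof}
\emph{Step 1: $\pi$ charges no proper algebraic set.} Suppose that it does, and consider the irreducible real algebraic sets of positive mass that have the least possible dimension. Two distinct such sets meet in a null set, so the largest mass among them is attained by finitely many, $Z_1,\dots,Z_r$. Since $\pi(Z_i)=\E\pi(\Psi_1^{-1}Z_i)$, the map $\Psi_1$ almost surely permutes these sets. Their union $Z$ is closed and invariant, and $\Phi_k(z)$ converges in law to $\pi$ for every $z$. Hence $Z$ contains the support of $\pi$ and is unbounded.

Choose $z_j\in Z$ with $\|z_j\|\to\infty$ and $z_j/\|z_j\|\to u$, and a nonzero polynomial vanishing on $Z$. It vanishes almost surely at every $Mz_j+B$, so its top-degree part vanishes almost surely at $Mu$. This contradicts Lemma~\ref{lem:step}(i).

\emph{Step 2: contraction.} For $G(x)=x^\top Qx+g^\top x+G(0)$ with $Q$ symmetric, put $N(G)=\|Q\|+\|g\|$ and $\|G\|=N(G)+|G(0)|$. For an affine map $\Psi(x)=Ax+z$, expansion gives
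\begin{equation}\label{eq:poly}
N(G\circ\Psi)\le2\|A\|(1+\|A\|+\|z\|)N(G),\qquad\|G\circ\Psi\|\le3(1+\|A\|+\|z\|)^2\|G\| .
\end{equation}
Let $G$ be nonconstant, $G^{(k)}=G\circ\Phi_k$ and $Y_k=\log^+(\|G\|/\|G^{(k)}\|)$. By Step 1 and compactness, $\sup_{\|G\|=1}\pi(|G|\le\eps)\to0$ as $\eps\to0$. If $X'\sim\pi$ is independent of $\Phi_k$, then $\Phi_k(X')\sim\pi$ and $|G(\Phi_k(X'))|\le\|G^{(k)}\|\br{X'}^2$. Thus $Y_k$ is tight, uniformly in $k$ and $G$.

By \eqref{eq:poly} for $\Psi_j^{-1}$ and Lemma~\ref{lem:step}(ii), $Y_k$ is at most a sum of $k$ i.i.d.\ variables that do not depend on $G$ and have an exponential moment. So $Y_k/k$ is bounded in $L^2$, and therefore $\sup_G\E Y_k=o(k)$.

Put $\mathfrak v(G)=N(G)/\|G\|\in(0,1]$. By \eqref{eq:poly},
\[
\log\frac{\mathfrak v(G^{(k)})}{\mathfrak v(G)}\le\Gamma_k:=\log\bigl(2\|\Pi_k\|(1+\|\Pi_k\|+\|R_k\|)\bigr)+Y_k ,
\]
and \eqref{eq:moments} gives $\sup_G\E\Gamma_k\le k\lambda+o(k)$. Fix $k_0$ with $\sup_G\E\Gamma_{k_0}\le-1$. The variable $|\Gamma_{k_0}|$ has an exponential moment, uniformly in $G$. Hence $\sup_G\E e^{\beta\Gamma_{k_0}}\le1-\beta/2$ for some small $\beta\in(0,\alpha/4]$. Since $(G^{(k)})$ is a Markov chain and $\mathfrak v\le1$, iteration gives $\E\,\mathfrak v(G^{(k)})^\beta\le C\rho^k$.

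\emph{Step 3.} If exactly one of $G^{(k)}(x)$ and $G^{(k)}(0)$ is positive, then $|G^{(k)}(0)|\le N(G^{(k)})\br x^2$, so $\mathfrak v(G^{(k)})\ge1/(2\br x^2)$. By Step 2 this has probability at most $C\rho^k\br x^{\alpha/2}$, and for constant $G$ it is impossible. Applying this to the two polynomials that define $S$ gives $|P^k\one_S(x)-P^k\one_S(0)|\le C\rho^k\br x^{\alpha/2}$. Integrating against $\pi$ gives $|\pi(S)-P^k\one_S(0)|\le C\rho^k$, and the lemma follows.
\end{proof}

\subsection{The offline chain}

We measure a function $\psi$ on $\R^d$ in two ways. For $s>0$, let
\[
|\psi|_s=\sup_x\frac{|\psi(x)|}{\br x^s},\qquad[\psi]_s=\inf\int\br S^{-s}(\tau_++\tau_-)(\dd S).
\]
The infimum is over pointwise representations $\psi=\int\one_S\,\tau_+(\dd S)-\int\one_S\,\tau_-(\dd S)$ by positive measures on the nonempty sets of $\mathcal S$, parametrized by the coefficients of $G_1,G_2$. Both quantities decrease in $s$, and $|\psi|_s\le[\psi]_s$.

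The class $\mathcal S$ contains $\R^d$ and is closed under affine preimages, and $\br{Ax+z}\le(1+\|A\|+\|z\|)\br x$. So \eqref{eq:moments} gives, for $s<\alpha$ and all $k$,
\begin{equation}\label{eq:stable}
[P^k\psi-\pi\psi]_s+[D\psi]_s\le C_s[\psi]_s,\qquad|P^k\psi-\pi\psi|_s\le C_s|\psi|_s .
\end{equation}
Put $\ell=3\alpha$. Multiplying out the representations
\[
e_{\beta,y}=\int_0^\infty\one\{(x^\top y)^2>z^2\}\,\beta z^{\beta-1}\dd z,\quad\chi=\int_1^2\one\{\|x\|<r\}\,\dd r,\quad1-\chi=\int_1^2\one\{\|x\|>r\}\,\dd r
\]
gives, for $y\in\Sp$, $t\ge1$, $\beta\in[\alpha/2,2\alpha]$ and $s\ne\alpha$,
\begin{equation}\label{eq:atoms}
[e_{\beta,y}]_\ell\le C,\qquad[\chi_te_{\alpha,y}]_s\le C_st^{(\alpha-s)_+},\qquad[((1-\chi)h)_t]_{2\alpha}\le Ct^{-2\alpha}.
\end{equation}
Indeed, the three quantities are at most $\int_0^\infty(1+z)^{-\ell}\beta z^{\beta-1}\dd z$, $\int_0^{2t}(1+z)^{-s}\alpha z^{\alpha-1}\dd z$ and $\int_0^\infty(t\max(1,z))^{-2\alpha}\alpha z^{\alpha-1}\dd z$.

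The randomness of the data enters Theorems~\ref{thm:main} and \ref{thm:sets} only through the next lemma. The factor $\eps^\theta$ is what will make our errors summable.

\begin{lemma}\label{lem:emp}
There is $\theta\in(0,1/2)$ such that, for $n\ge n_0$ and $\zeta\in[n^{-K},1]$, the following holds on an event $\mathcal E$ of probability at least $1-\zeta$. First, $\hat\mu(W^\ell)\le C$. Second, let $\phi(M,B)=\psi(Mx+B)+\psi'(Mx)$, with any $x,\psi,\psi'$. If $([\psi]_s+[\psi']_s)\br x^s\le H$ for some $s\in(0,\ell]$, and $|\phi|\le\eps W^\ell$ everywhere, then
\[
|(\hat\mu-\mu)\phi|\le C\Delta H^{1-\theta}\eps^\theta .
\]
In particular, for all $\psi$, $x$ and $s,s'\in(0,\ell]$,
\begin{equation}\label{eq:emp}
|(\hat P-P)\psi(x)|+|(\hat L-L)\psi(x)|\le C\Delta\bigl([\psi]_s\br x^s\bigr)^{1-\theta}\bigl(|\psi|_{s'}\br x^{s'}\bigr)^\theta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal G$ consist of the functions $(M,B)\mapsto(\br S/\br x)^s\one_S(Mx+iB)$, with nonempty $S\in\mathcal S$, $x\in\R^d$, $s\in(0,\ell]$ and $i\in\{0,1\}$. Each is at most $W^\ell$. Each is also a constant times the indicator of a set defined by two quadratic inequalities in $(M,B)$. Hence $\mathcal G$ is VC-subgraph \cite[Lemmas 2.6.15 and 2.6.17]{VW}, and it remains so, with a uniformly bounded index, after multiplication by the indicator of any fixed set. Let $\mathcal H$ be the class of signed mixtures of $\mathcal G$ of total mass at most one. Then $\phi/(2H)\in\mathcal H$, so it suffices to treat $\phi\in\mathcal H$ and $\eps\le1$.

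Let $F=W^\ell\one\{W^\ell\le n^{1/4}\}$. For $j\ge0$, let $\mathcal H_j$ be obtained by clipping the elements of $\mathcal H$ to $[-2^{-j}F,2^{-j}F]$, and put $Z_j=\sup_{f\in\mathcal H_j}|(\hat\mu-\mu)f|$. These suprema are universally measurable, as the classes are measurably indexed by signed measures on a Polish space. Clipping is a contraction, so $\mathcal H_j$ satisfies the entropy bound of Lemma~\ref{lem:vw} with this $F$.

Let $m=\lfloor n/b\rfloor$, and let $Y$ be the average of $F^2$ over $m$ independent batches. Lemma~\ref{lem:hoeff}, convexity, symmetrization and Lemma~\ref{lem:vw} give
\[
\|Z_j\|_{L^r}\le C\sqrt{r/m}\;2^{-2\theta j}\,\|Y^{1/2}\|_{L^r}.
\]
Since $F^2\le\sqrt n$ and $e^z\le1+2z$ on $[0,1]$, we have $\E e^{mY/\sqrt n}\le e^{2m\mu(F^2)/\sqrt n}$. Thus
\[
\PP\bigl(Y>2\mu(W^{2\ell})+y\bigr)\le e^{-ym/\sqrt n},
\]
and by convexity the same bound holds for $\hat\mu(F^2)$. Take $r=1+\log(2/\zeta)=O(\log n)$. Then $\|Y^{1/2}\|_{L^r}\le C$, and Markov's inequality gives $\sum_j2^{\theta j}Z_j\le C\Delta$ with probability at least $1-\zeta/2$.

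All moments of $W$ are finite. So for $n\ge n_0$, with probability at least $1-n^{-K}/2$, all $\binom nb$ batches have $W^\ell\le n^{1/4}$, and $\hat\mu(F^2)\le C$. Let $\mathcal E$ be the intersection of this event with the previous one. On $\mathcal E$ we have $\hat\mu(W^\ell)\le C$. If $\phi\in\mathcal H$ and $|\phi|\le\eps W^\ell$ with $2^{-j-1}<\eps\le2^{-j}$, then $\phi\one\{W^\ell\le n^{1/4}\}\in\mathcal H_j$. Hence
\[
|(\hat\mu-\mu)\phi|\le Z_j+\eps\,\mu\bigl(W^\ell\one\{W^\ell>n^{1/4}\}\bigr)\le C\Delta\eps^\theta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:offline}
The following statements hold on $\mathcal E$, for $n$ large enough.
\begin{enumerate}[label=(\roman*),nosep]
\item $|\ha-\alpha|\le C\Delta$, and $\hat\pi$ has finite moments of all orders below $\ha$. For fixed $s<\alpha$ and $n\ge n_0(s)$, we have $\hat\pi(\br\cdot^s)\le C_s$.
\item There is a positive measure $\hat\nu$ on $\Sp$, of mass at most $C$, such that $\hat h=\int e_{\ha,y}\,\hat\nu(\dd y)$ satisfies $\hat L\hat h=\hat h$. If $g=\int e_{\alpha,z}\,\tau(\dd z)$ for a signed measure $\tau$ on $\R^d$ with $\int\|z\|^\alpha|\tau|(\dd z)\le H$, then
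\begin{equation}\label{eq:nu}
|(\hat\nu-\nu)g|\le C\Delta H^{1-\theta}\|g\|_\Sp^\theta .
\end{equation}
\item $|\hat h(x)-h(x)|\le C\Delta\br x^{2\alpha}$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $s\in[\alpha/2,2\alpha]$. By \eqref{eq:atoms}, \eqref{eq:emp} and Lemma~\ref{lem:step}(i), we have $\hat Le_{s,y}(u)\ge Le_{s,y}(u)-C\Delta\ge C^{-1}$ for $u,y\in\Sp$. So Lemma~\ref{lem:eigen} applies to $\hat\mu$ with $\iota\ge C^{-1}$. The eigenvalue equations and $[\hat h^{(s)}]_\ell\le C$ give
\[
|\hat\Lambda(s)-\Lambda(s)|=\frac{|\nu^{(s)}((\hat L-L)\hat h^{(s)})|}{\nu^{(s)}(\hat h^{(s)})}\le C\Delta .
\]
By Lemma~\ref{lem:online} and the convexity of $\hat\Lambda$, we get $|\ha-\alpha|\le C\Delta$ and $\hat\Lambda(\ha)=1$. The moment bounds follow as in \eqref{eq:moments}. For fixed $s\in[\alpha/2,\alpha)$ they are uniform, by \eqref{eq:growth} and $\hat\Lambda(s)\le(1+\Lambda(s))/2$.

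(ii) Let $\hat\nu$ be the multiple of $\hat\nu^{(\ha)}$ with $\hat\nu(h)=\nu(h)$. Put $g^{(j)}=L^j(g-h\,\nu(g)/\nu(h))$, so that $(\hat\nu-\nu)g=\hat\nu(g^{(0)})$. We have $L^je_{\alpha,z}=\E\,e_{\alpha,\Pi_j^\top z}$ and $\E\|\Pi_j\|^\alpha\le C$, so $[g^{(j)}]_\ell\le CH$. By \eqref{eq:doeblin}, $\|g^{(j)}\|_\Sp\le C\rho^j\|g\|_\Sp$. The mean value theorem gives
\begin{equation}\label{eq:power}
|r^{\ha}-r^\alpha|\le C\Delta(1+r)^{2\alpha},\qquad r\ge0 .
\end{equation}
Apply the eigenmeasure equation to the $\ha$-homogeneous function that agrees with $g^{(j)}$ on $\Sp$. By \eqref{eq:power} and then \eqref{eq:emp},
\[
\hat\nu(g^{(j)})=\hat\nu(\hat Lg^{(j)})+O\bigl(\Delta\|g^{(j)}\|_\Sp\bigr)=\hat\nu(g^{(j+1)})+O\bigl(\Delta H^{1-\theta}\rho^{\theta j}\|g\|_\Sp^\theta\bigr).
\]
Summing over $j$ proves \eqref{eq:nu}.

(iii) Combine \eqref{eq:power} with \eqref{eq:nu} for $g=e_{\alpha,x}$.
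\end{proof}

\section{Proofs}\label{app:C}

\subsection{Proof of Theorem~\ref{thm:sets}}

\begin{proof}
We prove the stronger statement that, on $\mathcal E$, for $0<s<\alpha$ and $n\ge n_0(s)$,
\begin{equation}\label{eq:compare}
|(\hat\pi-\pi)\psi|\le C_s\Delta\,[\psi]_s^{1-\theta/2}\,|\psi|_s^{\theta/2}\qquad\text{whenever }[\psi]_s<\infty .
\end{equation}
The theorem is the case $\psi=\one_S$.

Let $s'=(s+\alpha)/2$. Markov's inequality and \eqref{eq:moments} give $P^k\one_S(x)+\pi(S)\le C_s\br S^{-s'}\br x^{s'}$. Take the geometric mean of this bound, with weight $s/s'$, and the bound of Lemma~\ref{lem:mix}. For some $\rho_s<1$ we obtain
\[
|P^k\one_S(x)-\pi(S)|\le C_s\rho_s^k\br S^{-s}\br x^{s'} .
\]
Put $\psi^{(k)}=P^k\psi-\pi\psi$. Integrating over a representation of $\psi$ gives $|\psi^{(k)}|_{s'}\le C_s\rho_s^k[\psi]_s$. Together with \eqref{eq:stable}, this yields
\[
[\psi^{(k)}]_{s'}\le C_s[\psi]_s,\qquad|\psi^{(k)}|_{s'}\le C_s\bigl(\rho_s^k[\psi]_s|\psi|_s\bigr)^{1/2}.
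\]
Since $\hat\pi(\br\cdot^{s'})\le C_s$, we have $\hat\pi\psi^{(k)}\to0$. Stationarity of $\hat\pi$ then gives
\[
(\hat\pi-\pi)\psi=\sum_{k\ge0}\hat\pi\bigl(\psi^{(k)}-\psi^{(k+1)}\bigr)=\sum_{k\ge0}\hat\pi(\hat P-P)\psi^{(k)} .
\]
Bounding each term by \eqref{eq:emp} proves \eqref{eq:compare}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We work on $\mathcal E$ and take $t\ge1$ until the last paragraph. Lemma~\ref{lem:offline} gives the bound on $\ha$, and hence the existence and uniqueness of $\hat\pi$. Estimates that require $n\ge n_0(s)$ are used for finitely many $s$ only. Put $\gamma=\min(1,\alpha)/32$ and
\[
V=\chi h,\qquad\hat V=\chi\hat h,\qquad w=U-\kappa V,\qquad\tilde w=(\chi_2-\chi)h=2^\alpha V_2-V .
\]

\emph{Step 1: the effect of the shift $B$.} For $y\in\Sp$ and $|\beta-\alpha|\le\gamma$, let
\[
J_{\beta,y}=(\chi_te_{\beta,y})(Mx+B)-(\chi_te_{\beta,y})(Mx).
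\]
We claim that, uniformly in $t$,
\begin{equation}\label{eq:J}
|J_{\beta,y}|+|\partial_\beta J_{\beta,y}|\le CW^{2\alpha}\br x^{\alpha-2\gamma}.
\end{equation}
Let $R=\max(1,\|Mx\|,\|Mx+B\|)\le W\br x$. On $[0,R]$, the functions $r^\beta$ and $r^\beta\log r$ are bounded by $CR^{\alpha+2\gamma}$, and their derivatives by $CR^{\alpha-2\gamma}r^{4\gamma-1}$. They are therefore $4\gamma$-H\"older with constant $CR^{\alpha-2\gamma}$.

Also, $|\chi_t(Mx+B)-\chi_t(Mx)|\le\min(1,4\|B\|/R)$. For $R\le4t$ this is the Lipschitz bound, and for $R>4t$ a nonzero difference forces $\|B\|\ge R/2$. So the left side of \eqref{eq:J} is at most $CR^{\alpha-2\gamma}\|B\|^{4\gamma}$, which proves the claim.

Next we show that
\begin{equation}\label{eq:flux}
|\hat D(\chi_t\hat h)(x)-D(\chi_th)(x)|\le C\Delta\br x^{\alpha-\gamma\theta}.
\end{equation}
The two terms are $\int\hat\mu(J_{\ha,y})\,\hat\nu(\dd y)$ and $\int\mu(J_{\alpha,y})\,\nu(\dd y)$. We pass from the first to the second in three replacements, each within the stated error.
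\begin{itemize}[nosep]
\item Replace $\ha$ by $\alpha$, using \eqref{eq:J} and $\hat\mu(W^\ell)\le C$.
\item Replace $\hat\mu$ by $\mu$, using Lemma~\ref{lem:emp} with $s=\alpha+\gamma\theta$. By \eqref{eq:atoms} and \eqref{eq:J}, we may take $H=C\br x^{\alpha+\gamma\theta}$ and $\eps=C\br x^{\alpha-2\gamma}$.
\item Replace $\hat\nu$ by $\nu$, using \eqref{eq:nu} for $g(y)=\mu(J_{\alpha,y})$. Here $H=C\br x^\alpha$ and $\|g\|_\Sp\le C\br x^{\alpha-2\gamma}$.
\end{itemize}

\emph{Step 2: the remainders $w$ and $\tilde w$.} For $\psi\in\{w,\tilde w\}$ and $s\in[\alpha/2,\alpha)$, we have
\begin{equation}\label{eq:three}
|\psi_t|_{\alpha+\delta_0}\le Ct^{-\alpha-\delta_0},\qquad[\psi_t]_s\le C_st^{-s},\qquad|D\psi_t(x)|\le C_st^{-s}\br x^{s-\gamma}.
\end{equation}
The first bound follows from Lemma~\ref{lem:renewal} for $w$, and holds for $\tilde w$ because $\tilde w$ is bounded and vanishes on the unit ball. It suffices to check the other two for $V$ and $U$.

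For $V$, the second bound follows from \eqref{eq:atoms}. The third follows from $|DV_t(x)|\le C\min(1,t^{-\alpha}\br x^{\alpha-2\gamma})$, a consequence of \eqref{eq:J}, and from $\min(1,z)\le z^{s/\alpha}$.

For $U$, the set $S=\{x:\|\Pi_kx\|>t\}$ has $\br S\ge t/\|\Pi_k\|$, so $[U_t]_s\le t^{-s}\sum_k\E\|\Pi_k\|^s$. For the third bound, note that the event in Lemma~\ref{lem:step}(iii) implies $W\br x>r$. Its probability is therefore also at most $C(\br x/r)^{2s}$, and hence at most $C(\br x/r)^s\br x^{-1/32}$. Apply this with $A=\Pi_k/\|\Pi_k\|$ and $r=t/\|\Pi_k\|$, where $\Pi_k$ is independent of $(M,B)$, and sum over $k$ using \eqref{eq:moments}. This proves \eqref{eq:three}.

We deduce that there is $\delta\in(0,\alpha/2)$ such that, with $\omega(r)=\min(r^{\alpha/2},r^{\alpha+\delta})$,
\begin{align}
|(\hat P-P)\psi_t(x)|&\le C\Delta\,\omega(\br x/t),\label{eq:a}\\
|D\psi_t(x)|&\le Ct^{-\alpha-\delta}\br x^{\alpha-\delta},\label{eq:b}\\
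|(\hat\pi-\pi)D\psi_t|&\le C\Delta\,t^{-\alpha-\delta}.\label{eq:c}
\end{align}
Each bound remains true when $\delta$ is decreased, so we may treat them in turn.

By \eqref{eq:emp} and \eqref{eq:three}, the left side of \eqref{eq:a} is at most $C\Delta(\br x/t)^{\alpha/2}$, and also at most $C_s\Delta(\br x/t)^{(1-\theta)s+\theta(\alpha+\delta_0)}$. The last exponent exceeds $\alpha$ when $s$ is close to $\alpha$.

For \eqref{eq:b}, the first bound in \eqref{eq:three} gives $|D\psi_t(x)|\le C(\br x/t)^{\alpha+\delta_0}$. Fix $\vartheta\in(0,1)$ with $\vartheta\delta_0<(1-\vartheta)\gamma$. Take the geometric mean of this estimate, with weight $\vartheta$, and the third bound in \eqref{eq:three}. As $s\uparrow\alpha$, the exponent of $1/t$ tends to $\alpha+\vartheta\delta_0>\alpha$, and that of $\br x$ tends to $\alpha+\vartheta\delta_0-(1-\vartheta)\gamma<\alpha$. So a fixed $s$ close to $\alpha$ gives \eqref{eq:b}, with some $\delta'>0$ in place of $\delta$.

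For $s\in[\alpha-\delta',\alpha)$, the estimates \eqref{eq:compare}, \eqref{eq:stable}, \eqref{eq:three} and \eqref{eq:b} bound the left side of \eqref{eq:c} by $C_s\Delta\,t^{-(1-\theta/2)s-(\theta/2)(\alpha+\delta')}$. Taking $s$ close to $\alpha$ proves \eqref{eq:c}.

\emph{Step 3: summation over scales.} For every $r\ge1$ we have $(\chi_{2r}-\chi_r)h=r^\alpha\tilde w_r$. Write $t=2^Nr_0$ with $r_0\in[1,2)$. Then
\[
\chi_th=\chi_{r_0}h+\sum_{0\le j<N}(2^jr_0)^\alpha\tilde w_{2^jr_0}.
\]
Apply $(\hat\pi-\pi)D$, using \eqref{eq:compare} for the first term and \eqref{eq:c} for the others. This gives
\begin{equation}\label{eq:scales}
|(\hat\pi-\pi)D(\chi_th)|\le C\Delta .
\end{equation}
By \eqref{eq:J} and dominated convergence, $\pi D(\chi_rh)\to\pi Dh$ as $r\to\infty$. Summing \eqref{eq:b} over the scales $2^jt$, $j\ge0$, gives $|\pi D(\chi_th)-\pi Dh|\le Ct^{-\delta}$.

\emph{Step 4: the online tail.} By the definition of $U$,
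\begin{equation}\label{eq:poisson}
\one\{\|x\|>t\}=(I-L)U_t(x)=(I-L)w_t(x)+\kappa(I-L)V_t(x).
\end{equation}
For fixed $t$, all these functions are $O(\br x^{\alpha/2})$, so they are integrable under $\pi$ and $\hat\pi$. Since $\pi(I-L)=\pi D$,
\begin{equation}\label{eq:on}
t^\alpha p(t)=\kappa\,\pi D(\chi_th)+t^\alpha\pi Dw_t=c+O(t^{-\delta}),\qquad c=\kappa\,\pi Dh .
\end{equation}
If $c$ were zero, $\pi$ would have a moment of order $\alpha+\delta/2$, contradicting Lemma~\ref{lem:online}. Hence $c>0$ and, as $p$ is nonincreasing, $C^{-1}\le t^\alpha p(t)\le C$ for all $t\ge1$.

\emph{Step 5: the offline tail.} Let $\Xi=(I-L)V-(I-\hat L)\hat V$. We claim that
\begin{equation}\label{eq:Xi}
|\Xi(z)|\le C\Delta\,\omega(\|z\|).
\end{equation}
For $\|z\|\ge1$, write $\Xi=(I-\hat L)(V-\hat V)+(\hat L-L)V$. The first term is $O(\Delta)$ by Lemma~\ref{lem:offline}(iii). The second is $O(\Delta\|z\|^{\alpha/2})$ by \eqref{eq:atoms} and \eqref{eq:emp}.

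For $\|z\|<1$, the identities $Lh=h$ and $\hat L\hat h=\hat h$ give
\[
\Xi(z)=\hat L\bigl((1-\chi)(h-\hat h)\bigr)(z)-(\hat L-L)\bigl((1-\chi)h\bigr)(z).
\]
By Lemma~\ref{lem:offline}(iii), $|(1-\chi)(h-\hat h)|\le C\Delta\|\cdot\|^{2\alpha}$, so the first term is $O(\Delta\|z\|^{2\alpha})$. So is the second: write $z=u/r$ with $u\in\Sp$, and apply \eqref{eq:emp} and \eqref{eq:atoms} to $((1-\chi)h)_r$ at $u$. This proves \eqref{eq:Xi}.

Now integrate \eqref{eq:poisson} against $\hat\pi$. Using $\hat\pi\hat P=\hat\pi$ and $\hat V_t=t^{-\ha}\chi_t\hat h$, we obtain the identity
\begin{equation}\label{eq:off}
t^{\ha}\hat p(t)=\kappa\,\hat\pi\hat D(\chi_t\hat h)+t^{\ha}\,\hat\pi Dw_t+t^{\ha}\,\hat\pi\bigl[(\hat P-P)w_t+\kappa\Xi_t\bigr].
\end{equation}
We compare it with \eqref{eq:on}. By \eqref{eq:flux}, Lemma~\ref{lem:offline}(i) and \eqref{eq:scales}, the first term is $\kappa\,\pi D(\chi_th)+O(\Delta)$. We may assume $|\ha-\alpha|\le\delta/4$. Then \eqref{eq:b} and \eqref{eq:c} give
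\[
|t^{\ha}\hat\pi Dw_t-t^\alpha\pi Dw_t|\le C\Delta\,t^{\ha-\alpha-\delta}+C|t^{\ha-\alpha}-1|\,t^{-\delta}\le C\Delta .
\]
The last term of \eqref{eq:off} is bounded by \eqref{eq:a} and \eqref{eq:Xi}. Altogether,
\begin{equation}\label{eq:self}
|t^{\ha}\hat p(t)-t^\alpha p(t)|\le C\Delta\Bigl(1+t^{\ha}\int\omega(\br x/t)\,\hat\pi(\dd x)\Bigr).
\end{equation}

\emph{Step 6: closing the estimate.} For $s\in[3\alpha/4,\ha)$, the number $N_s=\sup_{t\ge1}t^s\hat p(t)$ is finite by Lemma~\ref{lem:offline}(i). For all $r>0$ we have $\hat\pi(\br x>r)\le2^s(1+N_s)r^{-s}$. Hence
\begin{equation}\label{eq:omega}
t^s\int\omega(\br x/t)\,\hat\pi(\dd x)\le2^s(1+N_s)\int_0^\infty\omega'(r)r^{-s}\,\dd r\le C(1+N_s).
\end{equation}
Here $C$ does not depend on $s$, because $s$ stays a fixed distance from both $\alpha/2$ and $\alpha+\delta$. Multiplying \eqref{eq:self} by $t^{s-\ha}\le1$ gives $N_s\le C+C\Delta(1+N_s)$. For $n\ge n_0$ we have $C\Delta\le1/2$, so $N_s$ is bounded uniformly in $s$. Let $s\uparrow\ha$ in \eqref{eq:omega} and substitute into \eqref{eq:self}. We conclude that
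\[
\sup_{t\ge1}|t^{\ha}\hat p(t)-t^\alpha p(t)|\le C\Delta .
\]

Dividing by $t^\alpha p(t)\ge C^{-1}$ gives the bound on $E_n$ over $t\ge1$. For $0\le t\le1$, use Theorem~\ref{thm:sets} and $p(t)\ge p(1)>0$. This proves \eqref{eq:main}, and \eqref{eq:main2} follows from \eqref{eq:main} and \eqref{eq:on}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
(i) Work on $\mathcal E$ with $\zeta=1/n$, so that $\Delta^{1+\theta}=o(n^{-1/2})$. Let $\tilde h$ be the $\alpha$-homogeneous function that agrees with $\hat h$ on $\Sp$. Then $\nu(\hat L\hat h)=\nu(\hat h)=\nu(L\tilde h)$, and so
\[
0=\nu\bigl((\hat L-L)h\bigr)+\nu\bigl((\hat L-L)(\hat h-h)\bigr)+\nu\bigl(L(\hat h-\tilde h)\bigr).
\]
The first term is $(\hat\mu-\mu)\phi$, where $\phi(M)=\int h(Mu)\,\nu(\dd u)$. The second is $O(\Delta^{1+\theta})$ by \eqref{eq:emp}, since $[\hat h-h]_\ell\le C$ and $|\hat h-h|_{2\alpha}\le C\Delta$. Taylor's formula in the exponent and Lemma~\ref{lem:offline} give
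\[
\hat h(x)-\tilde h(x)=(\ha-\alpha)h(x)\log\|x\|+O(\Delta^2\br x^{2\alpha}),
\]
so the third term is $\mathfrak m(\ha-\alpha)+O(\Delta^2)$. Lemma~\ref{lem:hoeff} now gives the limit, with
\begin{equation}\label{eq:v}
v^2=\frac{b^2}{\mathfrak m^2}\Var\bigl(\E[\phi(M)\mid a_1]\bigr).
\end{equation}
For every $y\in\Sp$, symmetry of $M$ gives $\int\|Mu\|^\alpha\nu(\dd u)\ge h(My)$. Hence $\phi(M)\ge C^{-1}\|M\|^\alpha$. As $\|M\|\ge\eta\|a_1\|^2/b-1$ and $a_1$ has unbounded support, $\E[\phi(M)\mid a_1]$ is not essentially bounded. Thus $v>0$.

(ii) By Theorem~\ref{thm:main}, uniformly in $t\ge0$,
\[
\log\frac{p_n(t)}{p(t)}=-\sqrt n(\alpha_n-\alpha)\,\frac{\log^+t}{\sqrt n}+o_\PP(1).
\]
Both claims follow from (i) and $v>0$.

(iii) Let $c_n=\limsup_{t\to\infty}t^{\alpha_n}p_n(t)$, so that $|c_n/c-1|\le E_n$. Let $\mathcal A$ be the set of data sets for which $\alpha_n\in[\alpha/2,2\alpha]$ and $|\log(c_n/c)|\le2\eps/\sqrt n$. Then $\PP(E_n\le\eps/\sqrt n)\le\PP(\mathcal D_n\in\mathcal A)+o(1)$.

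Let $\mathcal D_n^r$ be the data set with all labels multiplied by $r>0$. This operation leaves $\alpha_n$ unchanged and multiplies $c_n$ by $r^{\alpha_n}$. Put $N=\lceil\eps^{-1/2}\rceil$ and $r_j=\exp(9j\eps/(\alpha\sqrt n))$ for $0\le j<N$. The events $\{\mathcal D_n^{r_j}\in\mathcal A\}$ are then disjoint.

In the Gaussian noise model, the Kullback--Leibler divergence between the laws of $(a,rq)$ and $(a,q)$ is $O((r-1)^2)$ as $r\to1$. By Pinsker's inequality, the laws of $\mathcal D_n^{r_j}$ and $\mathcal D_n$ are within $CN\eps$ in total variation. Hence $1\ge N(\PP(\mathcal D_n\in\mathcal A)-CN\eps)$, which gives $\PP(\mathcal D_n\in\mathcal A)\le C\sqrt\eps$.
\end{proof}

\end{document}
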